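# EXACT CONDITIONS AND SHARP RATES FOR LOCAL GREEDY APPROXIMATION

Claude

*Autonomous unpublished manuscript*

The $n^{-1/2}$ rate of Jones's local greedy algorithm is extended from convex combinations of ridge functions to gated mixtures. Under compactness and nondegeneracy assumptions, no other targets have this rate uniformly in the starting point. The worst-case local error is determined for every value of the weight $w$, and Jones's questions on $w=0$ and on general loss functions are answered.

**1. Introduction.** A regression function $f$ on $\mathbf R^d$ is often needed only near one predictor value, say in the ball $U=\{|x|<\varepsilon\}$. For large $d$ this ball contains almost no data, whereas a slab $S_a=\{|a\cdot x|<\varepsilon\}$, $|a|=1$, may contain a great deal. Jones [9] therefore proposed a greedy algorithm which judges a ridge function $g(a\cdot x)$ by the relative decrease it produces in a weighted squared error. The weight is 1 on $S_a$ and $w$ elsewhere.

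His theorem states that the $L_2$ error after $n$ steps is $O(n^{-1/2})$ if $0<w<1$ and $f$ belongs to the closed convex hull of ridge functions of norm at most $B$. We call this assumption on $f$ the *convex hull hypothesis*. His proof bounds the squared error, in the ball as well as globally, by a quantity of order $B^2/(w^2n)$. He asked when the rate holds in $U$ for $w=0$, and what the rate is for other losses.

The exponent $1/2$ cannot be raised in this generality (Section 7). We improve the theorem in four other respects.

1. The convex hull hypothesis is weakened to a *covering condition* (Theorem 1). This admits targets which even the best $n$-unit Heaviside networks approximate arbitrarily slowly. Under regularity assumptions the condition is also necessary (Theorem 2).
2. Under the convex hull hypothesis, the squared error of the best iterate in $U$ is $O(B^2\log(e/w)/(wn))$. This order and the global order $B^2/(w^2n)$ are both exact for $n\ge w^{-2}$ (Theorems 1 and 4).
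3. For $w=0$ and bounded dictionaries, we find the necessary and sufficient condition for convergence in $U$ from every starting point. Under it the exact exponent of Jones's algorithm is $1/4$, and a simple variation attains $1/2$ (Theorems 3 and 4). Under the covering condition the unmodified algorithm attains $1/2$ up to a logarithm, which is in general unavoidable.
4. For convex losses with smoothness of order $q\in(1,2]$, the excess risk is $O(n^{1-q})$, and this is optimal (Theorem 5).

All results concern the nonsampling case. Section 2 reviews earlier work, and the new material begins in Section 3.

**2. Previous work on global and local greedy algorithms.** Let $P$ be the predictor distribution, $\mathbf A$ a set of unit vectors and $\mathbf G$ a set of measurable functions on $\mathbf R$. A pair $(a,h)$ is *admissible* if $h(x)=g(a\cdot x)$ with $a\in\mathbf A$, $g\in\mathbf G$ and $h\in L_2(P)$. These functions $h$ form the *dictionary*. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $\|u\|_T=\|u1_T\|$ for a set $T$.

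EXAMPLE 1. In projection pursuit regression [6], all unit vectors and all measurable functions are allowed. Every $f$ with integrable Fourier transform satisfies the convex hull hypothesis [8].

EXAMPLE 2. In neural network training, all unit vectors are allowed and $h(x)=c\sigma(ra\cdot x-t)$ for a fixed sigmoid $\sigma$.

The rate $n^{-1/2}$ for global relaxed greedy approximation is due to Jones [8] and Barron [2]. Their averaging argument, which goes back to Maurey, underlies our Lemma 2. Slower rates for larger classes are given in [3], faster rates for the orthogonal algorithm on dictionaries of small entropy in [14], and the sharp rate of the pure algorithm in [11]. Global algorithms for $L_q$ and for smooth convex losses are treated in [4, 15, 19]. All of these methods return a linear combination of $n$ dictionary elements, so none can do better than the best such combination.

Predictors which act only on part of the space appear in mixtures of experts [7], in the specialists of [5] and in localized boosting [12]. The normalized average (2) below is the way specialists are combined. Updates restricted to one set are also used in multi-group learning [16], and with fractional steps in [18]. There the aim is to compete with the best single hypothesis on each group from a small sample. Jones's later paper [10] concerns finite sample minimax estimation at a point. We know of no earlier answer to the two questions of [9].

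**3. A covering condition and its motivation.** For $0\le w\le1$ put
$$\omega_a=1_{S_a}+w1_{S_a^c},\qquad \|u\|_a^2=\int\omega_au^2\,dP .$$
A step of the local algorithm has the form
$$f_{n+1}=f_n+(\alpha1_{S_a}+\beta1_{S_a^c})(h-f_n),\qquad \alpha,\beta\in[0,1],\tag{1}$$
with $(a,h)$ admissible. The analysis in [9] compares it with a step having $\alpha=\beta$. But unequal coefficients take the iterates out of the span of the ridge functions used, and the hypothesis on $f$ should reflect this.

A *gate* for $a$ is a function $\phi$ which is constant on $S_a$, constant on $S_a^c$, and satisfies $0\le\phi\le\omega_a$. A *mixture* is a finitely supported probability distribution $\mu$ on triples $(a,h,\phi)$, where $(a,h)$ is admissible and $\phi$ is a gate for $a$. For $f\in L_2(P)$ set
$$\rho=E_\mu\phi,\qquad z=E_\mu[\phi(f-h)],\qquad v=E_\mu\int\phi(f-h)^2\,dP .$$
Where $\rho>0$, the equation $z=0$ says that
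$$f=\frac{E_\mu[\phi h]}{E_\mu[\phi]}.\tag{2}$$

CONDITION C (covering). *There are constants $\kappa\in(0,1]$ and $V<\infty$, and a sequence of mixtures along which $\|z\|\to0$, $\limsup v\le V$ and $(\kappa-\rho)_+\to0$ in probability.*

Given a starting point $f_0$, we put
$$K=\frac{V+\kappa\|f-f_0\|^2}{\kappa^2}.$$
Unless otherwise stated, $f_0=0$.

For $w>0$ the convex hull hypothesis gives Condition C with constant gates. Take $\phi\equiv w$ and $E_\mu h\to f$. Then $v=w(E_\mu\|h\|^2-2(f,E_\mu h)+\|f\|^2)$, so we may use
$$\kappa=w,\qquad V=w(B^2-\|f\|^2),\qquad K=B^2/w.\tag{3}$$
Nonconstant gates give much more.

EXAMPLE 2. (Cont.) Let $d=2$, $w>0$, $\sigma=1_{[0,\infty)}$, $S=\{|x_1|<\varepsilon\}$ and
$$f(x)=\sigma(x_2)/(1+1_S(x)).$$
Give equal probability to $h=\sigma(x_2)$ with gate $w$ and to $h=0$ with gate $w1_S$. Then $z=0$, $\rho\ge w/2$ and $v\le w/4$. Thus Condition C holds with $K\le3/w$ for every $P$.

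Now let $P$ put mass $\pi_j/4$ on each of the four points $(\varepsilon\pm\varepsilon5^{-j},\pm25^{-j})$, where $\pi_1\ge\pi_2\ge\cdots$. Let $\Gamma_j$ be the sum of a function over these points, each value multiplied by the product of the two signs. Then $\Gamma_jf=1/2$.

On these points the argument of a unit $\sigma(b\cdot x-t)$ takes the values $c\pm p_j\pm q_j$, where $c=b_1\varepsilon-t$, $p_j=|b_1|\varepsilon5^{-j}$ and $q_j=|b_2|25^{-j}$. So $\Gamma_j$ annihilates the unit unless $b_1b_2\ne0$ and $|p_j-q_j|\le|c|\le p_j+q_j$. At most one $j$ has $p_j/q_j\in[1/2,2]$. For any other $j$, the inequalities place $|c|$ between $1/2$ and $3/2$ times $\max(p_j,q_j)$, and these ranges are disjoint. Hence each unit is annihilated by all but two of the $\Gamma_j$. By the Cauchy–Schwarz inequality, every network $F$ with $n$ units and arbitrary weights satisfies
$$\|f-F\|^2\ge\frac1{64}\sum_{j>2n}\pi_j .$$
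The right side can tend to 0 as slowly as we please. Nevertheless, Theorem 1 gives the local algorithm the rate $n^{-1/2}$.

EXAMPLE 1. (Cont.) Let $d$ be odd and $\varphi\in C_c^\infty(U)$. Radon's inversion formula [13, Chapter II] reads
$$\varphi(x)=\int g_a(a\cdot x)\,da.\tag{4}$$
Here $da$ is the uniform distribution on the sphere, and $g_a(t)$ is a constant times the $(d-1)$st derivative in $t$ of the integral of $\varphi$ over $\{a\cdot x=t\}$. The $g_a$ are uniformly bounded and vanish for $|t|\ge\varepsilon$. Therefore
$$\int1_{S_a}(x)\,(\varphi(x)-g_a(a\cdot x))\,da=0\quad\text{for all }x.$$
Also $\int1_{S_a}(x)\,da$ is bounded away from 0 on bounded sets. Sampling directions and applying the law of large numbers, we see that $f=\varphi$ satisfies Condition C even for $w=0$, provided $P$ has bounded support.

**4. The algorithm and its convergence under the covering condition.** Let $e_n=f-f_n$. The *relative decrease* of the step (1) is $1-\|e_{n+1}\|_a^2/\|e_n\|_a^2$. Let $r_n$ be its supremum over all steps, and let $\tau(n)\ge0$ be nonincreasing. The algorithm of [9] takes any step which has relative decrease at least $r_n-\tau(n)$ and increases the error neither on $S_a$ nor on $S_a^c$. A run is *exact* if $\tau\equiv0$.

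When $w=0$ the criterion does not involve $\beta$. We then take $\beta=0$, so that nothing outside the slab is used or changed. If $\|e_n\|_a=0$ for some $a$, we put $r_n=1$ and keep $f_n$ from then on.

We measure the local error by $\ell_n=\inf_{a\in\mathbf A}\|e_n\|_a^2$, which involves only the norms the algorithm already uses. Clearly
$$\max\{\|e_n\|_U^2,\ w\|e_n\|^2\}\le\ell_n\le\|e_n\|^2 .$$

LEMMA 1. $\|e_n\|^2-\|e_{n+1}\|^2\ge\ell_n\,(r_n-\tau(n))_+$.

PROOF. The decreases on $S_a$ and on $S_a^c$ are nonnegative. Their sum is therefore at least $\|e_n\|_a^2-\|e_{n+1}\|_a^2$, which is at least $(r_n-\tau(n))_+\|e_n\|_a^2$. □

LEMMA 2. *For any mixture and any $\lambda\in[0,1]$,*
$$r_nE_\mu\|e_n\|_a^2\ge(2\lambda-\lambda^2)\int\rho e_n^2\,dP-\lambda^2v-2\lambda(1-\lambda)(e_n,z).\tag{5}$$
*Under Condition C, $Kr_n\ge\|e_n\|^2$.*

PROOF. Fix $(a,h,\phi)$ and let $D=e_n^2-((1-\lambda)e_n+\lambda(f-h))^2$. Choose each of $\alpha,\beta$ to be 0 or $\lambda$, whichever is better. This gives
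$$r_n\|e_n\|_a^2\ge\Big(\int_{S_a}D\,dP\Big)_++w\Big(\int_{S_a^c}D\,dP\Big)_+\ge\int\phi D\,dP .$$
Averaging over $\mu$ yields (5).

Along the sequence of Condition C, dominated convergence gives $\liminf\int\rho e_n^2\,dP\ge\kappa\|e_n\|^2$. Hence
$$r_n\|e_n\|^2\ge(2\lambda-\lambda^2)\kappa\|e_n\|^2-\lambda^2V .$$
If $e_n\neq0$, take $\lambda=\kappa\|e_n\|^2/(\kappa\|e_n\|^2+V)$ and use $\|e_n\|\le\|e_0\|$. □

THEOREM 1. *Let $0\le w\le1$ and assume Condition C. Then, for every $f_0\in L_2(P)$ and $n\ge1$, with $1/0=\infty$,*
$$\|e_{2n}\|^2\le2K\max\Big\{\frac1{wn},\ \tau(n)\Big\},\tag{6}$$
$$\min_{n\le k\le2n}\ell_k\le2K\max\Big\{\frac{1+\log\min(n,1/w)}n,\ \tau(n)\Big\},\tag{7}$$
$$\sum_{k<n}\ell_k\le2K\Big(2+\log n+\sum_{k<n}\tau(k)\Big).\tag{8}$$
*In particular, let $\tau(n)=O(1/n)$. If $w>0$, then $\|e_n\|=O(n^{-1/2})$. If $w=0$, then $\|e_n\|_U=O(n^{-1/2})$ along a subsequence.*

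PROOF. We may assume $K>0$. Put $x_k=\|e_k\|^2/(2K)$ and $y_k=\ell_k/(2K)$. Then $x_k$ is nonincreasing and $wx_k\le y_k\le x_k\le1/2$. By the two lemmas,
$$x_{k+1}\le x_k(1-y_k)\quad\text{whenever }x_k>\tau(k).\tag{9}$$

Let $s=\min_{n\le k\le2n}y_k$. If $x_{2n}\le\tau(n)$ or $s=0$, then (6) and (7) are immediate. Otherwise (9) gives $x_k-x_{k+1}\ge x_k\max(s,wx_k)$ for $n\le k<2n$. Since $t\max(s,wt)$ increases with $t$,
$$n\le\int_{x_{2n}}^1\frac{dt}{t\max(s,wt)} .$$
The integral is at most $1/(wx_{2n})$, which proves (6). Since $x_{2n}\ge s$, splitting the integral at $s/w$ shows that $ns\le1+\log(1/w)$. Bounding the integrand by $1/(ts)$ shows that $ns\le\log(1/s)$, and so $ns\le\max(1,\log n)$. This proves (7).

For (8), the indices $k<n$ with $x_k\le\max(\tau(k),1/n)$ contribute at most $1+\sum_{k<n}\tau(k)$ to $\sum y_k$. If $k_1<\dots<k_m$ are the others, then (9) gives $1/n<x_{k_m}\le\exp(-\sum_{i<m}y_{k_i})$. These indices therefore contribute at most $1+\log n$. Finally, when $\tau(n)=O(1/n)$, (8) forces $\liminf n\ell_n<\infty$. □

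By (3), inequality (6) contains the theorem of [9]. For exact runs, (7) reduces its bound on the squared error in $U$ by the factor $w\log(e/w)$. We next show that Condition C cannot be weakened further.

THEOREM 2. *Let $w>0$ and $0<\tau(n)=O(1/n)$. Suppose that $P$ is nonatomic and the dictionary is relatively compact in $L_2(P)$. Suppose also that $\|f-h\|_T\ge b>0$ whenever $(a,h)$ is admissible and $T\in\{S_a,S_a^c\}$ has positive probability. Then Condition C holds if and only if there is a constant $C$ such that every run, from every $f_0$ with $\|e_0\|\le1$, satisfies $\|e_n\|^2\le C/n$ for all $n\ge1$.*

Uniformly bounded Vapnik–Chervonenkis classes are totally bounded in $L_2(P)$ [17, Section 2.6]. This applies to indicators of slabs. It also gives the required compactness in Example 2 when $\sigma$ is monotone and $c$ is bounded.

PROOF. Sufficiency follows from (6) and monotonicity. For necessity, we start from a rapidly oscillating error, which the algorithm can remove only by covering it with gates.

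Fix $u$ with $\|u\|=1$, fix $0<\eta\le\min(1,b/2)$, and let $n=\lceil16C/\eta^2\rceil$. Take $e_0=\eta\xi u$, where $\xi$ is a function with values $\pm1$ to be chosen below. Consider a run in which the coefficients are optimal for each selected pair. It satisfies $\|e_n\|\le\eta/4$. Split each step into its parts on the slab and on the complement:
$$e^{(j)}=(1-\alpha_j1_{T_j})e^{(j-1)}+\alpha_j1_{T_j}(f-h_j),\qquad1\le j\le2n.\tag{10}$$
Here $e^{(0)}=e_0$, $e^{(2n)}=e_n$, and $\alpha_j=0$ if $P(T_j)=0$. Each $e^{(j)}$ is the point of least norm on a segment containing $e^{(j-1)}$. Hence
$$\|e^{(j-1)}\|^2-\|e^{(j)}\|^2\ge\|e^{(j)}-e^{(j-1)}\|^2\ge\alpha_j^2(b-\eta)^2 .$$
Summing and applying the Cauchy–Schwarz inequality gives
$$\sum_j\alpha_j\le\Lambda:=(2/b)(32C+2)^{1/2}.$$
Summing the increments in (10) then gives
$$\Big\|\sum_j\alpha_j1_{T_j}(f-h_j)\Big\|\le(2+\Lambda)\eta.\tag{11}$$

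Solving the recursion (10), we have $e_n=Me_0+y$, where
$$M=\prod_j(1-\alpha_j1_{T_j}),\qquad y=\sum_j\alpha_j1_{T_j}(f-h_j)\prod_{i>j}(1-\alpha_i1_{T_i}).$$
Let $\mathcal Y$ be the set of all such $y$, over all choices of $2n$ coefficients, sets and dictionary elements. It does not depend on $\xi$. It is relatively compact, because from any sequence we can extract a subsequence along which the coefficients converge, the indicators converge in probability and the $h_j$ converge in $L_2(P)$.

Since $P$ is nonatomic, it carries independent symmetric signs $\xi_k$. The functions $\xi_ku$ tend weakly to 0, so $(\xi_ku,y)\to0$ uniformly on $\mathcal Y$. Choose $\xi$ with $|(\xi u,y)|\le\eta/4$ on $\mathcal Y$. Then
$$\eta/4\ge(e_n,\xi u)\ge\eta\int Mu^2\,dP-\eta/4 .$$
Since $1-M\le\sum\alpha_j1_{T_j}$, it follows that $\int u^2\sum\alpha_j1_{T_j}\,dP\ge1/2$.

Give probability $\alpha_j/\Lambda$ to $h_j$ with gate $w1_{T_j}$, and give the remaining probability to a zero gate. With $\kappa=\min\{1,w/(2\Lambda)\}$, this mixture satisfies, by (11),
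$$\|z\|\le(1+2/\Lambda)\eta,\qquad\int\rho u^2\,dP\ge\kappa.\tag{12}$$

It remains to remove the dependence on $u$. Consider the pairs $(z,\rho-p)$, where $z,\rho$ come from a mixture and $0\le p\in L_2(P)$. They form a convex subset of $L_2(P)\times L_2(P)$. If $(0,\kappa)$ were outside its closure, there would be $\zeta,\psi\in L_2(P)$ and $c>0$ with
$$(\zeta,z)+(\psi,\rho-p)\le\kappa\int\psi\,dP-c$$
for all these pairs. This forces $\psi\ge0$, so $\psi=u^2\int\psi\,dP$ for some $u$ of norm 1. For this $u$ and small $\eta$, (12) gives a contradiction. Thus $(0,\kappa)$ is in the closure. Since $v$ is bounded over all mixtures, Condition C holds. □

The necessity proof does not use the rule by which the pairs $(a,h)$ are selected. It also applies to $w=0$, with gates $1_{T_j}$ in place of $w1_{T_j}$.

**5. The case $w=0$ and convergence in the ball.** Throughout this section $w=0$. When convergence is required only in $U$, the gates need not cover the whole space.

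CONDITION L (local). *There are a constant $V<\infty$ and a sequence of mixtures, with all gates equal to $1_{S_a}$, along which $\|z\|\to0$ and $\limsup v\le V$.*

Condition C implies Condition L, as one sees by reweighting each triple by the value of its gate on the slab.

Besides the algorithm of Section 4, we consider an *averaging variation*. It applies the equal weight greedy scheme, also known as herding [1], to the functions $1_{S_a}(f-h)$. Fix $\delta>0$ and let $Z_0=0$. Choose $(a_{n+1},h_{n+1})$ to bring
$$\int_{S_a}\big[2Z_n(f-h)+(f-h)^2\big]\,dP\tag{13}$$
within $\delta$ of its infimum, and put $Z_{n+1}=Z_n+1_{S_{a_{n+1}}}(f-h_{n+1})$. Each candidate is still judged on its own slab alone.

THEOREM 3. *Let $w=0$ and $\tau(n)=O(1/n)$.*

(a) *Under Condition L, every run of Jones's algorithm, from every starting point, satisfies $\sum_n\|e_n\|_U^4<\infty$. Thus $\|e_n\|_U\to0$ and $\min_{k\le n}\|e_k\|_U=o(n^{-1/4})$.*

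(b) *Under Condition L, the averaging variation satisfies, for every $n\ge1$,*
$$\Big\|f-\frac1n\sum_{k=1}^nh_k\Big\|_{\mathcal N_n}^2\le\frac{V+\delta}n,\qquad\mathcal N_n=\bigcap_{k=1}^nS_{a_k}\supset U .$$

(c) *Suppose that the dictionary is bounded in $L_2(P)$, $P(U)>0$ and Condition L fails. Then there are starting points arbitrarily close to $f$, with $\|e_0\|_U>0$, from which Jones's algorithm never moves.*

PROOF. (a) For the mixtures of Condition L, $E_\mu\|e_n\|_a^2=\int\rho e_n^2\,dP\ge\ell_n$. If $\ell_n>0$, divide (5) by this quantity and pass to the limit. This gives $r_n\ge2\lambda-\lambda^2-\lambda^2V/\ell_n$. The choice $\lambda=\ell_n/(\ell_n+V)$ yields $r_n\ge\ell_n/W$, where $W=V+\|e_0\|^2$. By Lemma 1 and the inequality $2W\tau(n)\ell_n\le\ell_n^2+W^2\tau(n)^2$,
$$\ell_n^2\le2W(\|e_n\|^2-\|e_{n+1}\|^2)+W^2\tau(n)^2 .$$
The right side is summable.

(b) The average of (13) over a mixture is $2(Z_n,z)+v$, so its infimum is at most $V$. Its chosen value is $\|Z_{n+1}\|^2-\|Z_n\|^2$. Hence $\|Z_n\|^2\le n(V+\delta)$. On $\mathcal N_n$ we have $Z_n=nf-\sum_{k\le n}h_k$.

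(c) Since $v$ is bounded, the failure of Condition L means that 0 is outside the closed convex hull of the functions $1_{S_a}(f-h)$. So some $\zeta$ has $(\zeta,1_{S_a}(f-h))\ge2$ for all admissible pairs. After adding a small multiple of $1_U$ if necessary, we have $\|\zeta\|_U>0$ and these inner products are at least 1. Take $e_0=\eta\zeta$ with $0<\eta<\|\zeta\|^{-2}$. The convex function $\alpha\mapsto\|(1-\alpha)e_0+\alpha(f-h)\|_{S_a}^2$ has derivative at least $2(\eta-\eta^2\|\zeta\|^2)>0$ at 0. Only $\alpha=0$ is therefore permitted. □

EXAMPLE 1. (Cont.) This dictionary is unbounded, and the outcome depends on the parity of $d$. The reason is the classical fact that Radon inversion is local only in odd dimensions [13].

*If $d$ is even, the convex hull hypothesis does not imply even weak convergence in $U$.* Let $P$ be uniform on the unit ball, let $\varepsilon<1$, and take a nonzero $\psi\ge0$ in $C_c^\infty(\varepsilon^2,1)$. Put
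$$f(x)=\int_0^\infty\psi^{(d/2)}(|x|^2+u)\,u^{-1/2}\,du .$$
This function is smooth and supported in the unit ball, so the hypothesis holds. Integration by parts shows that $f>0$ on $U$. By polar coordinates and the beta integral, the integral of $f$ over $\{a\cdot x=t\}$ is a constant times $\int_0^\infty\psi^{(d/2)}(t^2+u)u^{d/2-1}du$. This is a multiple of $\psi(t^2)$, and vanishes for $|t|<\varepsilon$. So on every slab $f$ is orthogonal to all ridge functions in that direction, and $f_n=0$ for all $n$.

*If $d$ is odd and $\tau(n)\to0$, then $e_n1_U\to0$ weakly, for every $P$ and every $f\in L_2(P)$.* Take $\varphi$ and $g_a$ as in (4), and write $h_a(x)=g_a(a\cdot x)$. Use $h=th_a/\alpha$ in (1), let $\alpha\downarrow0$ and optimize over $t$. This gives $(e_n,h_a)^2\le r_n\|e_0\|^2\|h_a\|^2$. Hence $(e_n,\varphi)^2\le Cr_n$, with $C$ independent of $n$. Also $(e_n,\varphi)^2\le\|\varphi\|^2\ell_n$. By Lemma 1, $r_n\ell_n\to0$, so $(e_n,\varphi)\to0$. Such $\varphi$ are dense in $L_2(U,P)$, and the claim follows.

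**6. The lower bounds and their construction.** The relative error criterion can be distracted by slabs on which little error remains. Both constructions below exploit this.

THEOREM 4. (a) *Let $0\le w\le1$ and $n\ge1$. Each of the following inequalities holds for the exact run on some problem satisfying Condition C with $K\le9$:*
$$\|e_n\|^2\ge\frac1{13}\min\Big(1,\frac1{wn}\Big),\qquad\min_{k\le n}\|e_k\|_U^2\ge\frac{1+\log\min(n,1/w)}{100\,n}.$$

(b) *Let $w>0$ and $n\ge w^{-2}$. Each of the following holds for the exact run on some problem satisfying the convex hull hypothesis with $B=3$:*
$$\|e_n\|^2\ge\frac1{13w^2n},\qquad\min_{k\le n}\|e_k\|_U^2\ge\frac{1+\log(1/w)}{100\,wn}.$$

(c) *Let $w=0$, and let $1\ge\delta_1\ge\delta_2\ge\dots>0$ with $\sum\delta_n^4<\infty$. There is a problem in $\mathbf R^2$, with a bounded dictionary, which satisfies Condition L and the convex hull hypothesis, and on which an exact run has $\|e_n\|_U\ge c\delta_n$ for some $c>0$ and all $n\ge1$.*

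PROOF. For (a) and (b) it suffices to specify a finite probability space, a point $o$ in it, and pairs $(T_i,h_i)$, $1\le i\le d$, consisting of a set containing $o$ and a function. Indeed, we can embed the space in $\mathbf R^d$ so that $o\in U$, all coordinates of all points are distinct numbers, and $|x_i|<\varepsilon$ exactly when $x\in T_i$. We then let $\mathbf A$ be the coordinate vectors and $\mathbf G=\{g\}$, where $g(x_i)=h_i(x)$.

Let $\gamma=1$ in (a) and $\gamma=w$ in (b). Put $m=\gamma n$ and $\nu=\min(m,1/w)\ge1$. Let $t=1$ for the first inequality and $t=1+\log\nu$ for the second. Put $s=t/(100m)$, so that $s\le1/100$. Define
$$c_0=1/8,\qquad D_{k+1}=2\gamma c_k(s+wc_k),\qquad c_{k+1}=c_k-D_{k+1}.$$
Both sequences are positive and strictly decreasing. Since $(1-x)^{-1}\le1+2x$ on $[0,1/2]$, we have $1/c_{k+1}\le(1+4\gamma s)/c_k+4\gamma w$. Therefore
$$1/c_n\le(8+4wm)e^{4sm}\le12(m/\nu)e^{t/25}.\tag{14}$$
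As $\nu\ge e^{t-1}$, this gives $3s/c_n\le0.36\,te^{1-0.96t}<1$.

The space consists of:

- the point $o$, of mass $s$;
- points $u_j^+,u_j^-$, each of mass $D_j/2$, for $1\le j\le n$;
- points $u_{n+1}^+,u_{n+1}^-$, each of mass $(c_n-s)/2$;
- a point $*$, of mass $7/8$.

Let $f=1$ except that $f(*)=0$. For $j\le n$ let $T_j=\{o,u_j^+,u_j^-\}$, and let $h_j$ be the indicator of $\{u_j^+,u_j^-\}$. Two further functions $h^\pm$ take the value 1 at $o$, $-1$ at every $u_j^\pm$, 3 at every $u_j^\mp$, and $\pm3$ at $*$. Thus $f=(h^++h^-)/2$. In (a) the slab of $h^\pm$ is the whole space, so that $\kappa=1$ and $K=(\|h^+\|^2+\|h^-\|^2)/2\le9$. In (b) the slab of $h^\pm$ consists of $o$ and the points $u_j^\pm$ of the same sign.

We show by induction that $f_k=h_1+\dots+h_k$ for $k\le n$. Assume this for some $k<n$, so that $\|e_k\|^2=c_k\ge3s$. The functions $h_j$ with $j\le k$ give no decrease. For $j>k$ nothing is gained outside $T_j$, and the best step, $\alpha=1$, has relative decrease
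$$\frac{D_j}{(1-w)(s+D_j)+wc_k}.$$
This is largest at $j=k+1$, where it is at least $2\gamma c_k/(1+2\gamma c_k)>\gamma c_k$.

For $h^\pm$, note that on any set the decrease is at most the squared inner product of $e_k$ with $h^\pm-f_k$, divided by the squared norm of $h^\pm-f_k$. The point $*$ contributes $63/8$ to this squared norm. In (a) the inner product is $c_k$, so the relative decrease is less than $c_k$. In (b) the inner product on the slab is $s-(c_k-s)/2\le0$, so nothing is gained there. Outside the slab it is $3(c_k-s)/2$, so the decrease there is at most $2c_k^2/7$. Since $\|e_k\|_a^2\ge c_k/2$, the relative decrease is less than $wc_k$. In both cases $h_{k+1}$ is chosen.

It follows that $\|e_k\|_U^2\ge s$ for all $k\le n$. For $t=1$, (14) gives $\|e_n\|^2=c_n\ge\nu/(13m)$. This proves (a) and (b).

(c) Let $m_j=\lceil\delta_j^{-2}\rceil$ and $V=(1+\sum m_j^{-2})^{-1}$. Let $\mathbf A$ consist of $a_j=(2^{-j},(1-4^{-j})^{1/2})$, $j\ge0$. For $j\ge1$ choose a point $x^j$ on the line $a_j\cdot x=-2^{-j}\varepsilon$, so far out that it lies in no other slab. This is possible because $a_j$ is isolated in $\mathbf A\cup-\mathbf A$. Let $P$ have mass $V/m_j^2$ at $x^j$ and mass $V$ spread uniformly on $I=(\varepsilon/2,\varepsilon)\times\{0\}$. Let $f\equiv1$.

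On $I$ let $\xi_1=1$, let $\xi_2,\xi_3,\ldots$ be the Rademacher functions, and put $u_m=(\xi_1+\dots+\xi_m)/m$. Then $\int_Iu_mu_{m'}\,dP=V/\max(m,m')$. The admissible pairs are of two types:

- direction $a_0$, with $h=1-\xi_i$ on $I$ and $h=1$ elsewhere;
- direction $a_j$, $j\ge1$, with $h=1-u_{m_j}$ on $I$, $h(x^j)=2m_j$ and $h=1$ elsewhere.

The intervals $a_j\cdot I$ and the points $a_j\cdot x^j$ are pairwise disjoint. So one function $g_i$, equal to 1 off these sets, realizes the $i$th pair of the first type and all pairs of the second. The dictionary is bounded. Averaging pairs of the first type verifies both hypotheses.

Consider states of the following form. The error is $u_m$ on $I$. For $j<j_0$ it is 0 at $x^j$ and $m_j\le m$. For $j\ge j_0$ it is 1 at $x^j$ and $m_j\ge m$. The initial state has $m=j_0=1$.

In such a state, the best step of the first type has relative decrease $1/(m+1)$, and with $i=m+1$ it changes $u_m$ to $u_{m+1}$. For a pair of the second type with $j<j_0$, the inner product of $e_n$ and $h-f_n$ on the slab is 0. For $j\ge j_0$, write $p=1/m$ and $q=1/m_j\le p$. On the slab that inner product is $V(p+q)$, the squared norm of $h-f_n$ is at least $4V$, and the squared error is $V(p+q^2)$. The relative decrease is thus at most
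$$\frac{(p+q)^2}{4(p+q^2)}\le\frac{p^2+q^2}{2(p+q^2)}\le\frac p{1+p}=\frac1{m+1}.$$
If $m_j=m$, equality holds at $\alpha=1/(2m)$. That step removes the error at $x^j$ and changes nothing on $I$.

We therefore obtain an exact run by removing the error at $x^{j_0}$ when $m_{j_0}=m$, and increasing $m$ otherwise. After $n$ steps $m\le m_n$, since more than $n$ steps are needed to pass $m_n$. Hence $\|e_n\|_U^2\ge V/m_n\ge V\delta_n^2/2$. □

**7. General loss functions and their rates.** Let $1<q\le2$. Let $\Psi(y,t)\ge0$ be convex and differentiable in $t$, with
$$\Psi(y,t+s)\le\Psi(y,t)+\Psi'(y,t)s+|s|^q.\tag{15}$$
After multiplication by a constant, which does not affect the algorithm, this covers $|y-t|^q$ and, with $q=2$, the logistic and Huber losses.

Following [9], replace $\|f-u\|^2$ by $J(u)=E\Psi(Y,u(X))$ and $\|f-u\|_a^2$ by $J_a(u)=E[\omega_a(X)\Psi(Y,u(X))]$ in the algorithm. All functions are now taken in $L_q(P)$, and $0<J(f_0)<\infty$. Put
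$$\theta=\max\Big\{w,\ \inf_{a,u}J_a(u)/J(f_0)\Big\}\le1 .$$

THEOREM 5. *Assume Condition C with $z\to0$ in $L_q(P)$ and $v=E_\mu\int\phi|f-h|^q\,dP$. Assume either that $\rho\equiv\kappa$ or that $f(X)$ minimizes the conditional risk given $X$. If $\theta>0$ and $\tau(n)=O(n^{-q})$, then for some constant $C$,*
$$J(f_n)-J(f)\le Cn^{1-q},\qquad n\ge1 .$$
*In particular, this holds if $w>0$ and $f$ is any element of the closed convex hull of an $L_q(P)$-bounded set of admissible functions. The exponent is best possible.*

PROOF. Minimizing the right side of (15) over $s$ and using $\Psi\ge0$ shows that $|\Psi'|^{q/(q-1)}$ is at most a constant times $\Psi$. So $J$ is finite on $L_q(P)$, and $\Psi'(Y,u(X))\in L_{q/(q-1)}$ for every $u\in L_q(P)$.

Let $u=(1-\lambda)f_n+\lambda f$, and suppress $Y$ from the notation. Applying (15) at $u$ and then convexity gives
$$\Psi(f_n)-\Psi((1-\lambda)f_n+\lambda h)\ge\lambda(\Psi(f_n)-\Psi(f))+\lambda\Psi'(u)(f-h)-\lambda^q|f-h|^q .$$
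Multiply by $\phi$, take expectations and average over the mixtures, as in Lemma 2. The middle term tends to 0 by Hölder's inequality. Write $\Delta_n=J(f_n)-J(f)$. The first term has lower limit at least $\lambda\kappa\Delta_n$, because either $\rho\equiv\kappa$ or $E[\Psi(f_n)-\Psi(f)\mid X]\ge0$. Hence
$$r_nJ(f_n)\ge\lambda\kappa\Delta_n-\lambda^qV .$$
Since $J(f_n)\le J(f_0)$, we have $J_a(f_n)\ge\theta J(f_n)$. With $c=\theta\kappa$, the argument of Lemma 1 now yields
$$\Delta_{n+1}\le(1-c\lambda)\Delta_n+\theta\lambda^qV+\theta\tau(n)J(f_0).$$
Take $\lambda_n=2/(cn+2)$, and choose $V'$ with $\tau(n)J(f_0)\le V'\lambda_n^q$ for all $n$. Let $M=\max\{\Delta_0,2(V+V')/\kappa\}$. If $\Delta_n\le M\lambda_n^{q-1}$, as is true for $n=0$, then
$$\Delta_{n+1}\le M\lambda_n^{q-1}(1-c\lambda_n/2)\le M\lambda_{n+1}^{q-1},$$
because $1-c\lambda_n/2\le\lambda_{n+1}/\lambda_n\le1$. This proves the rate. For the particular case take $\phi\equiv w$.

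Optimality follows from the standard example with disjoint supports (cf. [4]). Let $d=1$ and let $P$ be uniform on $U$. Let $\chi_0,\chi_1,\ldots$ have disjoint supports and unit $L_q$ norm. Take $f=\chi_0$, $Y=f(X)$, the loss $|y-t|^q$, and the dictionary $\{f-\chi_i:i\ge1\}$, whose closed convex hull contains $f$. Then $e_n$ is a convex combination of at most $n+1$ of the $\chi_i$. So $\int|e_n|^q\,dP\ge(n+1)^{1-q}$. □

Some smoothness of the loss is needed. For absolute loss on two equally likely points of $U$, with $Y=f(X)$, $f=(1,0)$ and dictionary $\{(1,2),(1,-2)\}$, the algorithm never leaves 0.

Theorem 5 also bears on the case $w=0$. Take squared loss with a noisy response, which is the population form of the sampling algorithm in [9], and let $f$ be the regression function. Then $\theta>0$ as soon as $\inf_aE[1_{S_a}(X)\operatorname{Var}(Y\mid X)]>0$. In that case, with $\tau(n)=O(n^{-2})$, Condition C gives $\|e_n\|=O(n^{-1/2})$ for the whole sequence of iterates, with no logarithm.

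**8. Conclusions.** The natural targets of local greedy approximation are the gated mixtures (2). The $n^{-1/2}$ rate has been proved for them under the covering condition, together with a converse, and the worst-case global and local errors have been determined as functions of $n$ and $w$. For $w=0$ and a bounded dictionary, Condition L decides convergence in the ball, and whenever it holds the averaging variation converges there at rate $n^{-1/2}$.

Our converse results concern all starting points, and Theorem 2 does not cover the unrestricted dictionary of Example 1. The lower bounds of Section 6 use specially constructed dictionaries. It remains open what rate holds in the ball for Example 1 when $w=0$, $d\ge3$ is odd, $P$ is uniform and $f$ is a general smooth function.
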